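# UCB for the Multinomial Logit Bandit: Minimax Regret at Every Capacity

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the multinomial logit (MNL) bandit, a seller offers at most $K$ of $N$ products to each of $T$ customers and learns from their purchases. The minimax regret is known to be of order $\sqrt T$ when $K=N$. It is of order $\sqrt{NT}$, up to logarithmic factors, when $K\le N/4$ and no product is more attractive than leaving without a purchase. We determine the minimax regret up to absolute constants for all $N\ge2$, $K$ and $T$, with no bound on the attractions. We first analyze an upper confidence bound (UCB) algorithm that only has to meet a given revenue target, and then combine it with a search over targets. This gives regret $O(\sqrt{NT})$, free of logarithmic factors, for every family of assortments that is closed under taking subsets. For the capacity constraint, with $M=N-K$, we prove matching upper and lower bounds of order
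$$\sqrt T+\frac MN\min\Big\{T,\sqrt{NT\ln(eN/M)}\Big\}.$$

## 1. Introduction

Dynamic assortment selection asks which products to display when customer preferences must be learned from sales. Its standard model is the MNL bandit. Each of $N$ products has a known revenue and an unknown attraction. In each of $T$ rounds the seller displays at most $K$ products, and a customer picks one of them, or nothing, with probability proportional to attraction. Performance is measured by the regret against the best feasible assortment.

Agrawal et al. (2019) bound the regret by $O(\sqrt{NT\ln(NT)}+N\ln^2(NT))$, and Chen and Wang (2018) prove a lower bound of order $\min\{T,\sqrt{NT}\}$ for $K\le N/4$. Without a capacity, the minimax regret is of order $\sqrt T$ for every $N\ge2$ (Chen et al. 2021).

These results leave three gaps. First, the capacitated bounds differ by logarithmic factors. Second, the upper bound assumes that no attraction exceeds that of the no-purchase option. If attractions can be $B$ times larger, the best bound we know of is $\tilde O(\sqrt{\min\{B,N\}NT})$ (Saha and Gaillard 2024), which can be as large as $N\sqrt T$. Third, the results do not say how the regret falls from $\sqrt{NT}$ to $\sqrt T$ as the capacity grows. Even for $K=N-1$, they leave a factor of $\sqrt N$ undetermined.

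In this work, we close all three gaps. We begin with a simpler task, in which the seller is given an attainable revenue target and is penalized only for falling short of it. After purchases are thinned at random, this becomes a linear problem with Bernoulli observations, and the relevant means sum to at most two however large the attractions are. We give each product a UCB value computed from its own observations. We do not require these values to be valid simultaneously, which would cost a logarithm. Instead, we bound the expected amount by which each value ever falls below its mean. A search over targets then gives regret $O(\sqrt{NT})$.

We then turn to large capacities. When only $M=N-K$ products must be left out, only the $M$ least useful products incur an exploration cost. This yields the rate displayed in the abstract, and we prove a matching lower bound. Over long horizons, the uncapacitated rate $\sqrt T$ persists exactly as long as $M=O(\sqrt{N/\ln N})$.

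Our aim is to identify the order of the minimax regret. The absolute constants in our upper bounds are large, and we make no claim about empirical performance.

### 1.1. Related Literature

Early policies for the MNL bandit separate exploration from exploitation (Rusmevichientong et al. 2010, Sauré and Zeevi 2013). Later work obtains $\tilde O(\sqrt{NT})$ regret for bounded attractions with Thompson sampling (Agrawal et al. 2017), with few assortment changes (Dong et al. 2020), and with position effects (Chen et al. 2026). We borrow several devices from this literature. Linearizing the revenue at a fixed level appears in Rusmevichientong et al. (2010), and repeating an assortment until a customer leaves is due to Agrawal et al. (2019). Saha and Gaillard (2024) estimate attractions through pairwise comparisons. Our search over targets is related to the trisection method of Chen et al. (2021), and our lower bound adapts the constructions of that paper and of Chen and Wang (2018).

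For ordinary bandits, the MOSS algorithm removes the logarithm from the minimax regret (Audibert and Bubeck 2009). Its analysis uses the smallest value ever taken by the index of the best arm (Lattimore and Szepesvári 2020, Chapter 9). Li et al. (2025) treat this infimum as a boundary that does not depend on the sampling rule, for a general class of decoupled indices. We use such a boundary for each product of a comparison assortment. Our bonus is a minimum of linear boundaries, in the manner of Howard et al. (2021). For large capacities we use an exchange argument from matroid bandits (Kveton et al. 2014). A factor analogous to our $\sqrt{\ln(eN/M)}$ occurs for semi-bandits with large action sets (Zimmert et al. 2019).

Section 2 states the problem and the algorithm, and Section 3 develops the basic estimates. Section 4 proves the $O(\sqrt{NT})$ bound, Section 5 treats every capacity, and Section 6 concludes. The proofs of all lemmas and propositions are in the E-Companion.

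## 2. Problem Statement

We first describe the model, and then an algorithm for meeting a revenue target.

### 2.1. Notations and Preliminaries

Product $i\in[N]=\{1,\dots,N\}$ has a known revenue $r_i\in[0,1]$ and an unknown attraction $v_i\in[0,\infty)$. The no-purchase option has attraction $1$. For a vector $z$, write $z(S)=\sum_{i\in S}z_i$.

In round $t$ the seller offers a set $S_t$ from a known family $\mathcal S$. Given the past, the customer buys $i\in S_t$ with probability $v_i/(1+v(S_t))$, and otherwise buys nothing. The realized revenue $Y_t\in[0,1]$ has conditional mean $R(S_t)$, where
$$R(S)=\frac{\sum_{i\in S}r_iv_i}{1+v(S)},\qquad R^*=\max_{S\in\mathcal S}R(S).$$
The regret over a known horizon $T$ is $\mathbb E\sum_{t\le T}(R^*-R(S_t))=\mathbb E\sum_{t\le T}(R^*-Y_t)$.

**Assumption 1.** *The family $\mathcal S$ is closed under taking subsets and contains every singleton.*

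The second requirement only discards products that can never be offered.

**Definition 1 (Minimax Regret).** *For $\mathcal S=\{S:|S|\le K\}$, let $\mathcal R(N,K,T)$ be the infimum over randomized policies of the supremum of the regret over $r\in[0,1]^N$ and $v\in[0,\infty)^N$. Policies may depend on $r$.*

### 2.2. A Target-UCB Algorithm

Fix a target $\theta\in[0,1]$. The *shortfall* of a policy over $n$ rounds is
$$\mathrm{SF}(n)=\mathbb E\sum_{t\le n}(\theta-R(S_t))^+,$$
a form of satisficing regret (Michel et al. 2023). Define
$$w_i=v_i(r_i-\theta)^+,\qquad q_i=\frac{w_i}{1+w_i},\qquad 
\phi(u)=\begin{cases}u/(1-u),&0\le u\le 1/2,\\ 1,&u>1/2.\end{cases}$$
The function $\phi$ is nondecreasing and $4$-Lipschitz, and $q_i\le\phi(q_i)=\min\{w_i,1\}$.

The algorithm works in *epochs*. In an epoch it selects a set $G\in\mathcal S$ and offers $\{i\in G:r_i>\theta\}$ repeatedly, until a customer buys nothing. Each purchase of product $i$ is *marked* independently with probability $r_i-\theta$. At the end of the epoch, every $i\in G$ receives one observation: $1$ if it had a marked purchase, and $0$ otherwise.

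Let $Z_i(m)$ be the sum of the first $m$ observations of product $i$. Given a parameter $a\ge1$, put $\lambda_j=2^j/a$ for $j=0,1,\dots$, and define the bonus and the UCB value by
$$\beta(z)=\min_{j\ge0}\Big\{\lambda_jz+(j+1)\Big(1+\frac1{\lambda_j}\Big)\Big\},\qquad U_i(m)=\frac{Z_i(m)+\beta(Z_i(m))}{m}.\tag{1}$$

> **Algorithm 1: Target-UCB**
>
> **Input:** a target $\theta$, a parameter $a\ge1$, and a warm-up list of sets in $\mathcal S$ that covers $[N]$.
>
> 1. Run one epoch for each entry of the warm-up list.
> 2. In every later epoch, select a set $G\in\mathcal S$ maximizing $\sum_{i\in G}\phi(U_i(m_i))$, where $m_i$ is the current number of observations of product $i$.

Under a capacity constraint, Step 2 amounts to sorting.

## 3. Shortfall Analysis of the Target-UCB Algorithm

This section reduces the shortfall to quantities that involve one product at a time, and then bounds those quantities.

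### 3.1. From Rounds to Epochs

Let $G_\ell$ be the set selected in epoch $\ell$, and let $\Delta_\ell=(\theta-w(G_\ell))^+$.

**Lemma 1.** *Suppose that Assumption 1 holds, and fix $n\ge1$.*

*(a) For each $i$, the observations of product $i$ in the first $n$ epochs can be extended to an infinite i.i.d. Bernoulli$(q_i)$ sequence.*

*(b) $\mathrm{SF}(n)\le\mathbb E\sum_{\ell\le n}\Delta_\ell$.*

*(c) If $\theta\le R^*$, every maximizer of $w(\cdot)$ over $\mathcal S$ has a subset $S^\circ$ with $\theta\le\sum_{i\in S^\circ}\phi(q_i)\le2$. In particular, $q(S^\circ)\le2$.*

The sequences of different products may be dependent, and we never use their joint law. Lemma 1 explains why large attractions are harmless. They make an epoch long, but its expected shortfall is $\Delta_\ell\le1$ regardless of its expected length.

On the extended sequence, define $U_i^*=\inf_{m\ge1}U_i(m)$. Suppose that $\theta\le R^*$. The set $S^\circ$ is feasible, so after the warm-up the selected set has at least as large an objective value in Step 2. The Lipschitz property of $\phi$ then gives
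$$\Delta_\ell\le4\sum_{i\in S^\circ}(q_i-U_i^*)^++4\sum_{i\in G_\ell}(U_i(m_i)-q_i)^+.\tag{2}$$
The first sum measures underestimation and the second measures overestimation.

### 3.2. Properties of the Exploration Bonus

In the next two lemmas, $U(m)$ is the value (1) computed from an i.i.d. Bernoulli$(q)$ sequence, and $U^*=\inf_{m\ge1}U(m)$.

**Lemma 2 (Underestimation).** $\mathbb E(q-U^*)^+\le q/a$.

The bound is proportional to $q$. The first term of (2) therefore has mean at most $8/a$, whatever the size of $S^\circ$.

**Lemma 3 (Overestimation).** *Let $p>0$ satisfy $p\ge q$.*

*(a) For real numbers $0<s\le s'$, an integer $j\ge0$, and $\kappa=1+\log_4(s'/s)$,*
$$\sum_{s\le m\le s'}\mathbb E(U(m)-q)^+\le2\sqrt{ps'}+4\Big[2\lambda_jps'+\frac{2j+4}{\lambda_j}+\kappa(j+\kappa)\Big].$$

*(b) $\displaystyle\sum_{m\ge1/p}\mathbb E\big(U(m)-q-5p/a\big)^+\le43a$.*

A larger $a$ thus reduces the loss per epoch but raises the total cost of exploring each product.

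## 4. Regret of Order $\sqrt{NT}$

We first show that a shortfall bound for attainable targets implies a regret bound. We then prove such a shortfall bound.

### 4.1. A Sufficient Condition

**Condition 1.** *There is a known $A\ge1$ with the following property. For every $\theta\in[0,1]$ and $n\le T$, a policy $\pi(\theta,n)$ is available that satisfies $\mathrm{SF}(n)\le A\sqrt n$ on every instance with $R^*\ge\theta$.*

Set
$$d_k=(3/4)^k,\qquad y_k=d_k/8,\qquad n_k=\lceil(256A/d_k)^2\rceil,$$
and let $k^*$ be the largest $k\ge0$ with $n_k\le T$. If there is no such $k$, offer any feasible set throughout.

A *trial* at stage $k$ with target $\theta$ runs a fresh copy of $\pi(\theta,n_k)$. It stops and *fails* as soon as its cumulative deficit $\sum_t(\theta-Y_t)$ exceeds $n_ky_k$. It *passes* if it completes $n_k$ rounds without failing.

> **Algorithm 2: Target Search**
>
> Repeat the following search until $T$ rounds have been played.
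>
> 1. Set $b_0=0$.
> 2. For $k=0,\dots,k^*-1$, run $2(k^*-k)+1$ trials at stage $k$ with target $b_k+d_k/2$. If the majority pass, set $b_{k+1}=b_k+d_k/4$. Otherwise set $b_{k+1}=b_k$.
> 3. Run one trial at stage $k^*$ with target $b_{k^*}$.

**Lemma 4.** *Under Condition 1, Algorithm 2 has regret at most $C_0A\sqrt T$, where $C_0$ is an absolute constant.*

Condition 1 says nothing about unattainable targets. The stopping rule limits the loss from such a target, and restarting avoids any permanent commitment to it.

### 4.2. The Regret Bound

It remains to choose the warm-up, for which we use a design in the sense of Kiefer and Wolfowitz (1960). Let $x$ maximize $\sum_i\ln x_i$ over the convex hull of the indicator vectors of the sets in $\mathcal S$. All $x_i$ are positive, and first-order optimality gives
$$\sum_{i\in S}\frac1{x_i}\le N\qquad\text{for every }S\in\mathcal S.\tag{3}$$
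By Carathéodory's theorem, $x$ is a convex combination of at most $N+1$ indicator vectors. List each corresponding set $\lceil N\alpha\rceil$ times, where $\alpha$ is its coefficient. The list has at most $2N+1$ entries and contains product $i$ at least $Nx_i$ times.

**Proposition 1.** *Suppose that Assumption 1 holds and $\theta\le R^*$. With this warm-up and $a=\max\{1,\sqrt{n/N}\}$, Algorithm 1 satisfies $\mathrm{SF}(n)\le223\sqrt{Nn}$.*

This verifies Condition 1 with $A=223\sqrt N$, so Lemma 4 gives our first main result.

**Theorem 1 (Regret without Logarithmic Factors or Attraction Bounds).** *There is an absolute constant $C$ such that, under Assumption 1, Algorithm 2 with the policies of Proposition 1 has regret at most $C\sqrt{NT}$ for all $T\ge1$, $r\in[0,1]^N$ and $v\in[0,\infty)^N$.*

Besides capacities, the theorem covers matroid, matching and knapsack constraints.

## 5. Extension to Every Capacity

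From now on, $\mathcal S=\{S:|S|\le K\}$ and $M=N-K$. For $M\ge1$, write $\Lambda=\ln(eN/M)$.

### 5.1. Large Capacities

Suppose that $1\le M\le N/3$. Choose $J=\lfloor N/M\rfloor$ disjoint blocks of $M$ products. As the warm-up, cycle through the complements of these blocks for $n_{\rm w}=\lceil2N\Lambda\rceil$ epochs.

**Proposition 2.** *Suppose that $1\le M\le N/3$ and $\theta\le R^*$. With this warm-up and $a=\max\{1,\sqrt{nN}/M\}$, Algorithm 1 satisfies*
$$\mathrm{SF}(n)\le2+544\,\frac MN\sqrt{n\min\{n,N\Lambda\}}.$$

The gain over Proposition 1 has two sources. Overestimation is charged only to the $M$ products with the smallest $w_i$. Moreover, these products have $w_i=O(1/N)$, unless every set of size $K$ already meets the target.

### 5.2. The Minimax Regret

Define
$$\Psi(N,K,T)=\sqrt T+\frac MN\min\Big\{T,\sqrt{NT\Lambda}\Big\},$$
where the second term is zero if $M=0$.

**Proposition 3.** *There is an absolute constant $c>0$ such that, for all $N\ge2$, $1\le K\le N$ and $T\ge1$, every policy has regret at least $c\,\Psi(N,K,T)$ on some instance with $v\in[0,1]^N$.*

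For the matching upper bound there are three cases.

- If $M>N/3$, then $\min\{T,\sqrt{NT}\}\le3\Psi$. Theorem 1 and the trivial bound $T$ suffice.
- If $1\le M\le N/3$, Proposition 2 verifies Condition 1 with $A=2+544(M/N)\sqrt{\min\{T,N\Lambda\}}$, and $A\sqrt T\le544\Psi$.
- If $M=0$, selecting $[N]$ in every epoch has zero shortfall for $\theta\le R^*$, by Lemma 1(b) and (c). So Condition 1 holds with $A=1$.

Together with Lemma 4, this proves our second main result.

**Theorem 2 (Minimax Regret at Every Capacity).** *There are absolute constants $c,C>0$ such that, for all $N\ge2$, $1\le K\le N$ and $T\ge1$,*
$$c\,\Psi(N,K,T)\le\mathcal R(N,K,T)\le C\,\Psi(N,K,T).$$
*The same bounds hold when the attractions are restricted to $[0,1]$.*

For $M\ge1$ and $T\ge N\Lambda$, the rate is $\sqrt T\,(1+M\sqrt{\Lambda/N})$. It is of order $\sqrt T$ until $M$ reaches order $\sqrt{N/\ln N}$, and of order $\sqrt{NT}$ once a constant fraction of the products must be left out. The last sentence of the theorem shows that the usual bound on the attractions does not change the order of the minimax regret.

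## 6. Concluding Remarks

We have determined the minimax regret of the capacitated MNL bandit up to absolute constants. We have also shown that $O(\sqrt{NT})$ regret is attainable under every constraint that is closed under taking subsets, with no restriction on the attractions.

Our method relies on being allowed to withhold products whose revenue is below the target, so families that violate Assumption 1 need a different argument. It would also be useful to characterize the minimax regret of each individual family, and to attain the rate of Theorem 2 with small constants.

---

# E-Companion

## EC.1. Proofs

We need one classical result on random walks. Let $W_0=0$, and let $(W_m)$ have i.i.d. increments with mean $-\gamma<0$ and finite variance $\sigma^2$. Then
$$\sum_{m\ge1}\frac{\mathbb EW_m^+}{m}=\mathbb E\sup_{m\ge0}W_m\le\frac{\sigma^2}{2\gamma}.\tag{EC.1}$$
The identity is in Spitzer (1956) and the inequality is due to Kingman (1962). We also use the elementary bound $1+\log_2z\le2\sqrt z$ for $z\ge1$.

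### EC.1.1. Proof of Lemma 1

(a) Consider an epoch with selected set $G\ni i$ and offered set $S$. Each round yields a marked purchase of $i$ with probability $w_i/(1+v(S))$, and no purchase with probability $1/(1+v(S))$. This also holds when $i\notin S$, because then $w_i=0$. The observation equals $1$ exactly when the former event occurs before the latter, which has conditional probability $q_i$.

After epoch $n$, append fictitious epochs in which every product $i$ receives an independent Bernoulli$(q_i)$ observation. Whether the $m$th observation of $i$ arrives in epoch $\ell$ is known at the start of that epoch. When it does, the previous $m-1$ observations are known as well. Summing over $\ell$ shows that the $m$th observation is Bernoulli$(q_i)$ given the previous ones.

(b) For every set $S$,
$$\theta-R(S)=\frac{\theta-\sum_{i\in S}v_i(r_i-\theta)}{1+v(S)}.\tag{EC.2}$$
For the set $S$ offered in epoch $\ell$, the numerator is $\theta-w(G_\ell)$, and the epoch has conditional mean length $1+v(S)$. Its conditional expected shortfall is therefore $\Delta_\ell$. The first $n$ rounds lie within the first $n$ epochs, and all terms are nonnegative.

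(c) Applying (EC.2) to an optimal assortment shows that $\max_{S\in\mathcal S}w(S)\ge\theta$. Any maximizer $S$ thus has $\sum_{i\in S}\min\{w_i,1\}\ge\min\{w(S),1\}\ge\theta$. Let $S^\circ$ be an inclusion-minimal subset for which this sum is still at least $\theta$. Each term is at most $1$, so the sum over $S^\circ$ is at most $\theta+1\le2$. ∎

### EC.1.2. Proof of Lemma 2

Assume $q>0$, since otherwise there is nothing to prove. For $\lambda>0$ and $X\sim$ Bernoulli$(q)$,
$$\mathbb Ee^{-\lambda X}\le\exp\{-q(1-e^{-\lambda})\}\le\exp\{-q\lambda/(1+\lambda)\}.$$
Hence $\exp\{\lambda(qm/(1+\lambda)-Z(m))\}$ is a nonnegative supermartingale starting at $1$. Ville's maximal inequality gives, for $h>0$,
$$\Pr\{qm\ge(1+\lambda)(Z(m)+h)\text{ for some }m\}\le e^{-\lambda h}.\tag{EC.3}$$

Put $h_j=(j+1)/\lambda_j$. Then (1) can be written as
$$U(m)=\min_{j\ge0}\frac{(1+\lambda_j)(Z(m)+h_j)}m.\tag{EC.4}$$
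Let $u\in(0,1)$, and note that $(1+\lambda_j)/(1-u)\ge1+\lambda_j+u$. If $U^*<(1-u)q$, it follows that $qm\ge(1+\lambda_j+u)(Z(m)+h_j)$ for some $m$ and $j$. By (EC.3),
$$\Pr\{U^*<(1-u)q\}\le\sum_{j\ge0}e^{-(j+1)}e^{-uh_j}.$$
Integrating over $u$ yields
$$\mathbb E(q-U^*)^+\le q\sum_{j\ge0}\frac{e^{-(j+1)}}{h_j}=\frac q{2a}\sum_{k\ge1}\frac{(2/e)^k}k=\frac q{2a}\ln\frac1{1-2/e}\le\frac qa.\qquad∎$$

### EC.1.3. Proof of Lemma 3

(a) The function $\beta$ is concave and increasing, as a minimum of increasing affine functions. Jensen's inequality gives
$$\mathbb E(U(m)-q)^+\le\sqrt{p/m}+\beta(pm)/m.$$
The first terms sum to at most $2\sqrt{ps'}$.

For the second terms, group the integers in $[s,s']$ into the ranges $(4^{-k-1}s',4^{-k}s']$, for integers $0\le k\le\kappa-1$. The sum of $1/m$ over one range is at most $4$. On range $k$, choosing the index $j+k$ in (1) gives
$$\beta(pm)\le2^{-k}\lambda_jps'+\frac{(j+k+1)2^{-k}}{\lambda_j}+(j+k+1).$$
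Now sum over $k$, using $\sum_{k\ge0}2^{-k}=2$ and $\sum_{k\ge0}(j+k+1)2^{-k}=2j+4$. The last terms contribute at most $\kappa(j+\kappa)$.

(b) Apply part (a) with $s=1/p$, $s'=a^2/p$ and $j=0$. Here $\kappa=1+\log_2a\le2\sqrt a$, so the terms with $m\le a^2/p$ contribute at most $2a+4(2a+4a+4a)=42a$.

For $m>a^2/p$, let $W_m=Z(m)-m(q+p/a)$. Take $j=0$ in (EC.4). Since $a/m<p/a$ and $a\ge1$,
$$U(m)\le\Big(1+\frac1a\Big)\Big(q+\frac{2p}a+\frac{W_m}m\Big)\le q+\frac{5p}a+\frac{2W_m^+}m.$$
By (EC.1) with $\gamma=p/a$ and $\sigma^2\le p$, these terms contribute at most $a$. ∎

### EC.1.4. Proof of Lemma 4

If $n_0>T$, the regret is at most $T\le256A\sqrt T$. Assume that $n_0\le T$. For the analysis, let Algorithm 2 continue forever with the same parameters, so that its searches are i.i.d.

*One trial.* Consider a trial at stage $k$ with target $\theta$. Write $n=n_k$ and $y=y_k$, so that $y\sqrt n\ge32A$. Imagine running its policy for all $n$ rounds, and let $V_m=\sum_{t\le m}(R(S_t)-Y_t)$. This martingale has $\mathbb EV_n^2\le n/4$, so Doob's inequality gives $\mathbb E\max_{m\le n}|V_m|\le\sqrt n$.

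The deficit never exceeds $\sum_{t\le n}(\theta-R(S_t))^++\max_{m\le n}|V_m|$. If $\theta\le R^*$, this quantity has mean at most $2A\sqrt n$. By Markov's inequality, the trial then fails with probability at most $1/16$.

If $\theta\ge R^*+2y$, passing requires $V_n\le-ny$. By Chebyshev's inequality, this has probability at most $1/(4ny^2)\le1/16$.

On every sample path, the deficit up to the end of the trial is at most $ny+1$. Also, $\theta\ge b_k$. The realized regret $\sum_t(R^*-Y_t)$ of the trial, or of any initial part of it, is therefore at most
$$n_k(R^*-b_k)^++n_ky_k+1.\tag{EC.5}$$

*One search.* The intervals $I_k=[b_k,b_k+d_k]$ are nested, and $R^*\in I_0=[0,1]$. Say that stage $k<k^*$ *errs* if $R^*\in I_k\setminus I_{k+1}$. This can happen in two ways:

- $R^*>b_k+3d_k/4>\theta$, and the majority of the trials fail.
- $R^*<b_k+d_k/4=\theta-2y_k$, and the majority of the trials pass.

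Given $b_k$, at most one of these cases is possible, and the trials are independent. With $g=k^*-k$, stage $k$ thus errs with probability at most
$$\binom{2g+1}{g+1}16^{-(g+1)}\le\frac{4^{-g}}{16}.$$
If no stage before $k$ errs, then $(R^*-b_k)^+\le d_k$. If stage $i<k$ errs, then $(R^*-b_k)^+\le d_i$. Hence
$$\mathbb E(R^*-b_k)^+\le d_k+\sum_{i<k}\frac{4^{-(k-i)}}{16}\Big(\frac43\Big)^{k-i}d_k\le2d_k,$$
and (EC.5) has mean at most $3n_kd_k$.

Since $n_k\le2(256A/d_k)^2$ and $d_{k^*}\ge256A/\sqrt T$, we have $n_kd_k\le512A\sqrt T(3/4)^g$. Let $\Xi\ge0$ be the sum of (EC.5) over all trials of a search. Stage $k\le k^*$ has $2g+1$ trials, so
$$\mathbb E\,\Xi\le1536A\sqrt T\sum_{g\ge0}(2g+1)(3/4)^g=1536\cdot28\,A\sqrt T.$$

*The number of searches.* With probability at least $47/48$, no stage errs, and then $b_{k^*}\le R^*$. The last trial of a search therefore passes with probability at least $(47/48)(15/16)>0.9$. A passing last trial takes $n_{k^*}>9T/16$ rounds, because $n_{k^*+1}>T$. Two such searches exhaust the horizon, so the expected number of searches that start by round $T$ is less than $3$.

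Whether a search starts by round $T$ depends only on the earlier searches. The regret is therefore at most $3\,\mathbb E\,\Xi$. ∎

### EC.1.5. Proof of Proposition 1

If $n\le N$, then $\mathrm{SF}(n)\le n\le\sqrt{Nn}$. Assume that $n>N$, so that $a=\sqrt{n/N}$. The warm-up contributes at most $2N+1\le3\sqrt{Nn}$ to the bound in Lemma 1(b).

Put $p_i=q_i+1/(Nx_i)$. After the warm-up, $m_i\ge Nx_i\ge1/p_i$. If $\Delta_\ell>0$, then $q(G_\ell)\le w(G_\ell)<1$, and (3) gives $p(G_\ell)\le2$. Thus (2) implies that, in every epoch after the warm-up,
$$\Delta_\ell\le4\sum_{i\in S^\circ}(q_i-U_i^*)^++\frac{40}a+4\sum_{i\in G_\ell}\Big(U_i(m_i)-q_i-\frac{5p_i}a\Big)^+.$$
Each pair $(i,m_i)$ appears in the last sum in at most one epoch, because selecting $i$ increases $m_i$. By Lemmas 1, 2 and 3(b), these epochs contribute at most
$$\frac{8n}a+\frac{40n}a+4N\cdot43a=220\sqrt{Nn}.\qquad∎$$

### EC.1.6. Proof of Proposition 2

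Let $S^\star$ consist of $K$ products with the largest $w_i$. Let $D=[N]\setminus S^\star$, and take $S^\circ\subseteq S^\star$ from Lemma 1(c). All UCB values are positive, so every selected set has exactly $K$ elements.

Suppose that $w_i>2/K$ for some $i\in D$. Then the same holds for every $i\in S^\star$. Each selected set contains at least $K-M\ge K/2$ members of $S^\star$, so $w(G_\ell)\ge1$ and the shortfall is zero. We may therefore assume that
$$q_i\le w_i\le2/K\le p:=3/N\qquad\text{for all }i\in D.$$

*The warm-up.* In any epoch, $\Delta_\ell\le\sum_{i\in S^\circ\setminus G_\ell}\phi(q_i)$. The blocks are disjoint, so each cycle of $J$ epochs contributes at most $2$. We have $J\ge3N/(4M)$ and $n_{\rm w}\le3N\Lambda$. The first $\min\{n,n_{\rm w}\}$ epochs thus contribute at most
$$2+\frac{2\min\{n,n_{\rm w}\}}J\le2+8\,\frac MN\sqrt{n\min\{n,N\Lambda\}}.$$
This proves the claim if $n\le n_{\rm w}$.

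Assume that $n>n_{\rm w}$, so that $a=\sqrt{nN}/M$, and put $\rho=\sqrt{n/(N\Lambda)}\ge1$. A product is omitted from at most $n_{\rm w}/3+1\le n_{\rm w}/2$ warm-up epochs. Hence $N\Lambda\le m_i\le n$ in all later epochs up to epoch $n$.

*The later epochs.* Since $|S^\circ\setminus G_\ell|\le|S^\star\setminus G_\ell|=|G_\ell\cap D|$, we can assign to each $i\in S^\circ\setminus G_\ell$ a distinct partner $i'\in G_\ell\cap D$. Then
$$\theta-w(G_\ell)\le\sum_{i\in S^\circ\setminus G_\ell}\big(\phi(q_i)-\phi(q_{i'})\big).$$
The selection rule gives $\phi(U_i(m_i))\le\phi(U_{i'}(m_{i'}))$ for each pair. Consequently,
$$\Delta_\ell\le4\sum_{i\in S^\circ}(q_i-U_i^*)^++4\sum_{i\in G_\ell\cap D}(U_i(m_i)-q_i)^+.$$
By Lemma 2, the first term contributes at most $8n/a\le8M\rho\Lambda$ over $n$ epochs.

For the second term, apply Lemma 3(a) to each $i\in D$ with $s=N\Lambda$ and $s'=n$. Let $j$ be the smallest integer with $2^j\ge a/\rho=N\sqrt\Lambda/M$. Then
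$$1/\rho\le\lambda_j\le2/\rho,\qquad 0\le j\le3\Lambda,\qquad\kappa=1+\log_2\rho\le2\sqrt\rho,\qquad pn=3\rho^2\Lambda.$$
The bound of Lemma 3(a) is thus at most $4\rho\Lambda+4(12+10+10)\rho\Lambda=132\rho\Lambda$. Each pair $(i,m_i)$ again appears at most once, so the later epochs contribute at most
$$(8+4\cdot132)M\rho\Lambda=536\,\frac MN\sqrt{nN\Lambda}.$$
Adding the warm-up completes the proof. ∎

### EC.1.7. Proof of Proposition 3

*A divergence bound.* Suppose that $v$ and $v'$ differ only in coordinate $i$, and that $v_i,v_i'>0$. If $i\notin S$, the two choice distributions coincide. If $i\in S$, they coincide conditionally on $i$ not being chosen. Put $z=1+v(S\setminus\{i\})\ge1$. Bounding the Bernoulli divergence by the $\chi^2$-divergence, the Kullback–Leibler divergence in one round is at most
$$\frac{z(v_i-v_i')^2}{(z+v_i)^2v_i'}\le\frac{(v_i-v_i')^2}{v_i'}.$$
By the chain rule, the laws of the whole interaction satisfy
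$$\mathrm{KL}(P_v\|P_{v'})\le\frac{(v_i-v_i')^2}{v_i'}\,\mathbb E_v|\{t\le T:i\in S_t\}|.\tag{EC.6}$$

*Step 1: a bound of order $\sqrt T$ for $K\ge2$.* Let $r_1=1$, $r_2=1/3$, $v_2=1$ and $v_1=1/2\pm\varepsilon$, where $\varepsilon=1/(8\sqrt T)$. All other attractions are zero. Then
$$R(\{1\})-R(\{1,2\})=\frac{2(v_1-1/2)}{3(1+v_1)(2+v_1)},$$
which has absolute value at least $\varepsilon/8$. Adding product 1 never lowers the revenue. So offering product 2 costs at least $\varepsilon/8$ per round under the plus sign, and omitting it costs at least $\varepsilon/8$ under the minus sign.

By (EC.6), the divergence between the two instances is at most $16T\varepsilon^2=1/4$. By Pinsker's inequality, their total variation distance is at most $1/2$. The two regrets therefore sum to at least $T\varepsilon/16$, and one of them is at least $\sqrt T/256$.

*Step 2: a hidden set.* Let all revenues equal $1$, and let $\nu=1/(2K)$ and $\varepsilon\le1/2$. Only the first $N'$ products have positive attraction. A set $H\subseteq[N']$ of size $m$ is special, and the other products in $[N']$ have attraction $\nu$. We use two versions:

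- In version $+$, $N'=N$ and $m=K$, and special products have attraction $(1+\varepsilon)\nu$.
- In version $-$, $N'=K+m$ with $1\le m\le M$, and special products have attraction $(1-\varepsilon)\nu$.

Extend $S_t\cap[N']$ by a fixed rule to a set $\tilde S_t\subseteq[N']$ of size $K$, so that $R(S_t)\le R(\tilde S_t)$. Put $\Gamma_t=\tilde S_t$ in version $+$, and $\Gamma_t=[N']\setminus\tilde S_t$ in version $-$. In both versions $|\Gamma_t|=m$, and $v(\tilde S_t)$ falls short of the largest feasible total attraction by $\varepsilon\nu|H\setminus\Gamma_t|$. Feasible totals lie in $[0,1]$, where $u\mapsto u/(1+u)$ has derivative at least $1/4$.

Draw $H$ uniformly, then $I$ uniformly from $H$, and independently a uniform round $\tau\in[T]$. Let $P$ be the joint law when the interaction has special set $H$. Let $Q$ be the joint law when it has special set $H\setminus\{I\}$. With $\mathcal E=\{I\in\Gamma_\tau\}$, the regret averaged over $H$ is at least
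$$\frac{\varepsilon mT}{8K}\,(1-P(\mathcal E)).\tag{EC.7}$$
Under $Q$, given $H\setminus\{I\}$, the index $I$ is uniform on the other $N'-m+1$ products and is independent of the interaction. Hence $Q(\mathcal E)\le m/(N'-m+1)$.

*Step 3: the case $3K\le N+1$.* Use version $+$ with $\varepsilon=\frac14\min\{1,\sqrt{N/T}\}$. Then $Q(\mathcal E)\le1/2$. Under $Q$, product $I$ is offered at most $TK/(N-K+1)\le2TK/N$ times in expectation. By (EC.6), $\mathrm{KL}(Q\|P)\le\varepsilon^2T/N\le1/16$, and Pinsker's inequality gives $P(\mathcal E)\le3/4$. Thus (EC.7) is at least $\min\{T,\sqrt{NT}\}/128$.

Since $\Lambda\le N/M$, we have $(M/N)\sqrt\Lambda\le1$. Each term of $\Psi$ is therefore at most $\min\{T,\sqrt{NT}\}$, which settles this case. The case includes $K=1$ for every $N\ge2$.

*Step 4: the case $3K>N+1$.* Here $K\ge2$, so Step 1 applies. It suffices if $M=0$. It also suffices if $K=2$, because then $N\le4$ and $\Psi\le3\sqrt T$.

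Otherwise $K\ge3$ and $M\ge1$. Use version $-$ with
$$m=\min\Big\{M,\Big\lfloor\frac{K+1}4\Big\rfloor\Big\},\qquad L=\ln\frac{K+1}m\ge\ln4,\qquad\varepsilon=\frac12\min\Big\{1,\sqrt{\frac{KL}T}\Big\}.$$
Then $Q(\mathcal E)\le e^{-L}$, and (EC.6) gives $\mathrm{KL}(P\|Q)\le T\varepsilon^2\nu\le L/8$. By the data-processing inequality,
$$P(\mathcal E)\,L\le\mathrm{KL}(P\|Q)+\ln2\le5L/8.$$
Thus (EC.7) is at least
$$\frac3{128}\,\frac mK\min\{T,\sqrt{KTL}\}.$$

Finally, we compare this with $\Psi$. We have $N/3\le K\le N$. Since $M\le2K$ and $\lfloor(K+1)/4\rfloor\ge K/6$, we have $m\ge M/12$. Since $L\ge\ln(N/(3M))$, we have $\Lambda\le L+\ln(3e)\le3L$. The last display is therefore at least an absolute constant times the second term of $\Psi$. Taking the larger of this bound and the bound from Step 1 completes the proof. ∎
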